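# A Selection Rule for Masked Diffusion: How Locality Causes Mode Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal local, translation-equivariant denoiser is known in closed form, and its samples are usually described as mosaics that recombine the training data. We study what it generates when the data consist of several classes. For masked diffusion with unlimited data, exact training and no discretization error, we prove that one class can take over the whole sample, and that the training frequencies play no part in deciding which. Of two classes with token histograms $p_1$ and $p_2$, the first wins if $\mathrm{KL}(p_1\|p_2)>\mathrm{KL}(p_2\|p_1)$. Over a binary vocabulary, with any number of classes, the class of largest token entropy wins. These results hold in every dimension $d$, as the window side $w$ and the number of windows in the sample grow. The classes may be Markov chains or high-temperature Markov random fields. A continuum of classes with independent tokens collapses as well. If a class has a token of its own, the training frequency it needs to take over a large sample is of order exactly $w^{-d^2}$. Uniform diffusion can make the opposite selection on the same data.

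## 1 Introduction

A diffusion model that attains the unconstrained optimum of its loss reproduces its training distribution. Kamb and Ganguli [2] traced the departure of convolutional models from this behaviour to locality and translation equivariance. Bechara et al. [1] carried the theory over to discrete data. Their constrained optimum is a Boltzmann kernel over patches for Uniform Diffusion Models (UDMs) and an exact patch lookup for Masked Diffusion Models (MDMs).

These formulas describe one denoising step. A sample results from many steps, each reading the output of the earlier ones, and the formulas do not say which parts of the data survive this feedback.

> *When the data contain several classes, which of them does the optimal local model generate?*

Earlier work approaches this question from several sides. Hunt et al. [3] locate the dataset size at which a local posterior stops memorizing. Local samplers are known to be accurate when dependence in the data decays with distance [4, 5], which excludes a class label shared by the whole sample. Hu et al. [6] and Zhang et al. [7] explain why local denoisers cannot reproduce such long-range dependence. Their obstruction still allows a mosaic in which each class occupies its proper share. Mosaics of this kind have been studied for one black and one white training image [2, 8, 9], where symmetry fixes the shares.

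We show that without this symmetry the mosaic can disappear altogether.

- We give an explicit condition under which the optimal local MDM generates a single class, whatever its training frequency. Apart from exact ties, it decides the outcome for two classes over any vocabulary, and for any number of classes over a binary vocabulary. We also prove collapse for a continuum of classes (Section 2).
- We find the sharp training frequency above which a class with a token of its own takes over. The takeover holds whatever the rest of the data may be (Section 3).
- We prove that the optimal local UDM keeps a rare class rare in cases where the MDM generates nothing else (Section 4).

The mechanism is related to equilibrium selection in games. The two-class rule is the risk dominance of Harsanyi and Selten [10], with log-likelihood as the payoff. Ellison [11] and Morris [12] showed that risk-dominant actions spread under local interaction. Our general condition is modelled on $\tfrac12$-best-response sets and their iteration [13, 14], and the growth of large balls in long-range threshold systems appears in [15]. Here the game arises from the training objective, and each site moves only once.

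## 2 A selection rule for Masked Diffusion

Samples live on the torus $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with tokens in a vocabulary $\mathcal V$ of size $K$. The window $B(k)$ is the cube of odd side $w\le L$ centred at $k$, and $W=w^d$. We write $|k-l|$ for the sup-norm distance between sites, and $|v|$ for the $\ell^1$ norm of a vector indexed by $\mathcal V$.

**Data.** A *class* is a translation-invariant law $\mu_i$ on $\mathcal V^\Lambda$, given for each $L$. Write $\mu_i^k(\cdot\mid y_S)$ for the law of the token at $k$ given the tokens $y_S$ on a set $S$. The class is *mixing* if there is $\kappa>0$, independent of $L$, such that

$$
\mu_i^k(a\mid y_S)\ge\kappa,
\qquad
\mathrm{TV}\big(\mu_i^k(\cdot\mid y_S),\,\mu_i^k(\cdot\mid y_{S\cup\{l\}})\big)\le \kappa^{-1}e^{-\kappa|k-l|}
\tag{1}
$$

for all $a,y,S$ and distinct $k,l\notin S$. We also require its one-site marginal to converge as $L\to\infty$, and call the limit $p_i$ its *histogram*. Examples are independent tokens with full support, Markov chains with positive transition probabilities closed into a ring, and positive finite-range Markov random fields satisfying Dobrushin's condition [16, Chapter 8].

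The data law is $\sum_{i=1}^M\pi_i\mu_i$, with all $\pi_i>0$.

**Model.** The local equivariant optimum predicts a masked token by its posterior given the visible part of its window [1, Section 4]. If $S$ is the set of visible sites, this posterior is

$$
\sum_i\rho_i\,\mu_i^k(\cdot\mid y_{S\cap B(k)}),
\qquad
\rho_i=\frac{\pi_i\,\mu_i(y_{S\cap B(k)})}{\sum_j\pi_j\,\mu_j(y_{S\cap B(k)})}.
\tag{2}
$$

It is the limit of the exact lookup as the training set grows.

As the time grid is refined, ancestral sampling becomes sequential unmasking in random order. Each site $k$ receives an independent uniform time $U_k\in[0,1]$, at which its token is drawn from (2). The visible set at time $\alpha$ is $S_\alpha=\{l:U_l<\alpha\}$, and $\rho_i(k,\alpha)$ is the corresponding class posterior. Let $\nu$ be the law of the finished sample.

We compare laws by the smallest expected fraction of differing tokens,

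$$
\bar d(\nu,\mu)=\min_{\text{couplings}}\ \mathbb E\,d_H(y,x)/L^d,
$$

where $d_H$ is the Hamming distance.

**Dominance.** For a histogram $q$, put $s_i(q)=\sum_aq(a)\log p_i(a)$. A *best explanation* of $q$ is a class maximizing $s_i(q)$. For a set $A$ of classes, let $H(A)$ be the convex hull of their histograms.

Class 1 is *dominant* if there is a chain $\{1,\dots,M\}=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_J=\{1\}$ such that, for each $j\ge1$, all best explanations of all histograms in

$$
\mathcal Q_j=\tfrac12H(A_j)+\tfrac12H(A_{j-1})
$$

belong to $A_j$. The weights $\pi_i$ do not enter this definition.

> **Theorem 1 (The dominant class takes over).** Suppose all classes are mixing and class 1 is dominant. There are $C,c>0$, depending on the classes and weights, such that for all odd $w$ and all $L\ge w$,
> $$\bar d(\nu,\mu_1)\le Cw^{-c}+Ce^{-c(L/w)^d}.$$

> **Corollary 2 (Selection rules).** The conclusion of Theorem 1 holds for mixing classes in each of the following cases.
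>
> (a) $M=2$ and $\mathrm{KL}(p_1\|p_2)>\mathrm{KL}(p_2\|p_1)$.
>
> (b) $\min_{i\ne1}\mathrm{KL}(p_1\|p_i)>\max_{i\ne1}\mathrm{KL}(p_i\|p_1)$.
>
> (c) $K=2$ and $p_1$ has strictly larger entropy than every other $p_i$.

Both are proved in Appendix B. For example, suppose 99% of the training images have independent pixels that are black with probability $0.1$, and the remaining 1% have probability $0.3$. In the limit the model generates only the second kind.

**Interpretation of the selection rule.** Consider two classes with independent tokens. The first tokens to be revealed create regions of both classes. A window centred on a flat boundary between two regions sees the histogram $(p_1+p_2)/2$. With $n$ visible tokens, its log posterior odds are about

$$
\log\frac{\pi_1}{\pi_2}+\frac n2\Big(\mathrm{KL}(p_1\|p_2)-\mathrm{KL}(p_2\|p_1)\Big).
$$

The second term soon outweighs the prior, so new tokens near the boundary come from the dominant class. The boundary advances by a fixed fraction of $w$ each time $n$ is multiplied by a constant. Since $n$ runs from $1$ to $w^d$, it travels a distance of order $w\log w$.

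Some dependence on $L/w$ is necessary, since the sampler is exact when $L=w$. The random order also matters. If $d=1$ and the same denoiser is run from left to right, then, away from the point where the ring closes, every block of $(w+1)/2$ tokens has exactly the data law.

**A continuum of classes.** The loss of diversity does not require the classes to be separated.

> **Theorem 3 (A continuum collapses to a point).** Let the data be generated by drawing a histogram $p$ from a fixed prior whose density on the simplex is bounded below by a positive constant, and then drawing all tokens independently from $p$. If $w\to\infty$ and $L/w\to\infty$, there are deterministic histograms $\bar p=\bar p(w,L)$ such that $\bar d(\nu,\bar p^{\otimes\Lambda})\to0$.

In these data any two tokens are dependent, by an amount that does not change with $w$. In the samples even adjacent tokens become independent. The proof is in Appendix C.

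## 3 How rare can the winning class be?

Takeover is much faster when a class uses a token that the rest of the data never use.

> **Theorem 4 (Sharp threshold).** Let $\mu_1$ be mixing, and let $\mu_0$ be any translation-invariant law that never uses a certain token $\star$. Let the data law be $(1-\pi)\mu_0+\pi\mu_1$, where $\pi=\pi(w)\in(0,\tfrac12]$, and put
> $$\mathcal N=\min(w^d,\,L/w)^d.$$
> As $w\to\infty$:
>
> (a) If $\pi\mathcal N\to\infty$, then $\bar d(\nu,\mu_1)\to0$.
>
> (b) If $\pi\mathcal N\to0$ and $\mu_0$ is mixing over $\mathcal V\setminus\{\star\}$, then $\bar d(\nu,\mu_0)\to0$.

For $L\ge w^{d+1}$ the threshold is $w^{-d^2}$, which is $1/w$ for sequences and $w^{-4}$ for images. In part (a), $\mu_0$ may be the uniform law on the translates of an arbitrary finite dataset. The proof is in Appendix D.

## 4 Extension to Uniform Diffusion Models

For uniform diffusion we take two classes $\mu_0,\mu_1$ with independent tokens and fixed histograms $p_0\ne p_1$, where $p_1$ has full support. Class 1 has weight $\pi\le\tfrac12$.

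At signal level $\alpha$, a token of class $i$ has law $p_i^\alpha=\alpha p_i+(1-\alpha)/K$. The Boltzmann kernel of [1] converges, as the training set grows, to the posterior given the noisy window. Refining the time grid then gives a jump process in which the token at $k$ moves from $a$ to $b$ at rate

$$
\sum_{i=0,1}\rho_i(k,\alpha)\,r_i(a,b),
\qquad
r_i(a,b)=\frac{p_i^\alpha(b)}{K\alpha\,p_i^\alpha(a)}.
\tag{3}
$$

Here $\rho_i$ is the class posterior given the noisy window. The rates are singular at $\alpha=0$, so we start from uniform noise at $\alpha=1/W$. Let $\nu^{\rm u}$ be the law at $\alpha=1$.

> **Theorem 5 (Rare classes stay rare).** Let $w\to\infty$, with any $L\ge w$.
>
> (a) If $\pi\le w^{-\gamma}$ for some $\gamma>0$, then $\bar d(\nu^{\rm u},\mu_0)\to0$.
>
> (b) If $d=1$, $K=2$, $p_0$ has full support and $\pi$ is fixed, then $\limsup\bar d(\nu^{\rm u},\mu_0)\le C\pi^c$, where $C,c>0$ depend only on $p_0,p_1$.

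The proof is in Appendix E. Suppose $p_0(\star)=0$, $L\ge w^{d+1}$ and $\pi=w^{-\gamma}$ with $0<\gamma<d^2$. In the limit the optimal local MDM generates only the rare class, and the optimal local UDM generates only the common one. Part (b) gives the corresponding contrast with Theorem 1 at a small fixed frequency.

The difference comes from the high-noise regime. Masking reveals a few exact tokens, which retain the asymmetry of the KL divergence. Uniform corruption reveals many weakly informative tokens, for which the two divergences agree to leading order.

## 5 Conclusion

Locality can remove whole classes from the output of a perfectly trained masked diffusion model. When a dominant class exists, the token histograms determine the survivor and the training frequencies affect only the constants in the bound.

The results concern the exact population optimum and are asymptotic. We have not optimized the constants or measured the effect in trained networks. Exact ties, including classes with equal histograms, are not covered. With at least three classes and three tokens, pairwise dominance can be cyclic, and we do not determine the output in that case.

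# Appendix

Throughout, $w$ is large. The positive constants $C,c$ may change from line to line and never depend on $w$ or $L$.

## A Two facts about sequential unmasking

The first lemma reduces statements about samples to statements about the class posterior.

**Lemma 1 (From posteriors to samples).** Suppose $\mu_1$ is mixing and the other classes are translation invariant. If $\delta=\mathbb E[1-\rho_1(0,U_0)]$, then $\bar d(\nu,\mu_1)\le C(\delta+e^{-cw})^c$, with constants independent of the weights.

*Proof.* Alongside the sample $y$, generate $x$ with the same reveal times, drawing each token from $\mu_1^k(\cdot\mid x_{S_\alpha})$. Then $x$ has law $\mu_1$. Couple the two tokens maximally at each reveal. By (1), they differ at $k$ with conditional probability at most

$$
1-\rho_1(k,U_k)+Ce^{-cw}+2\kappa^{-1}\sum_{l:\ U_l<U_k,\ y(l)\ne x(l)}e^{-\kappa|k-l|}.
$$

Let $D(\alpha)=\mathbb P(U_0<\alpha,\ y(0)\ne x(0))$ and $\delta'=\delta+Ce^{-cw}$. The history before $\alpha$ has the same law given $U_0=\alpha$ as given $U_0\ge\alpha$. Translation invariance therefore gives

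$$
D(\alpha)\le\delta'+C\int_0^\alpha\frac{D(\alpha')}{1-\alpha'}\,d\alpha'.
$$

By Gronwall's inequality, $D(1-\eta)\le\delta'\eta^{-C}$. Hence $D(1)\le\delta'\eta^{-C}+\eta$, and we optimize over $\eta$. ∎

The second lemma is the usual path count for random-order algorithms [17]. A *trail* of length $m$ from $(k,\alpha)$ is a sequence of sites with $k_1\in B(k)$, $k_{s+1}\in B(k_s)$ and $\alpha>U_{k_1}>\dots>U_{k_m}$.

**Lemma 2 (Trails are short).** Such a trail exists with probability at most $(\alpha W)^m/m!$.

*Proof.* There are at most $W^m$ admissible sequences of distinct sites. Each has the required times with probability $\alpha^m/m!$. ∎

## B The dominant class takes over

The proof of Theorem 1 has three steps. While visible tokens are sparse, a large enough region of class 1 grows (Lemma 3). Such a region appears near any given site with high probability (Lemma 4). Once the tokens are no longer sparse, too little time remains to undo the takeover (Lemma 5).

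### B.1 A construction of the sampler

By dominance and compactness, there is $g>0$ such that

$$
\max_{i\in A_j}s_i(q)\ge\max_{i\notin A_j}s_i(q)+2g
\qquad(q\in\mathcal Q_j,\ 1\le j\le J).
\tag{4}
$$

Fix a small $\varepsilon>0$, to be chosen in Lemma 3. In B.1 and B.2, constants implicit in $O(\cdot)$ do not depend on $\varepsilon$. The constants $C,c$ may.

By (1), there is a constant $R$ such that

$$
\big|\mu_i^k(a\mid y_S)/p_i(a)-1\big|\le\varepsilon
\tag{5}
$$

whenever $S$ has no site within distance $R$ of $k$. Call a site *crowded* if another site within distance $R$ is revealed before it.

Partition $\Lambda$ into a grid of boxes, called *cells*, with sides between $\varepsilon w$ and $2\varepsilon w$. Put $\alpha_t=\varepsilon^{-t}/W$, and call $[\alpha_t,\alpha_{t+1})$ *stage $t$*. Let $\bar t$ be the largest $t$ with $\alpha_{t+1}\le\varepsilon(2R+1)^{-d}$. Then $\alpha_{\bar t+1}\ge c$.

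During stages $0,\dots,\bar t$ we realize the sampler from the following independent variables:

- the reveal times, and two further uniform variables $V_l,V_l'$ at each site;
- for each cell $\Gamma$, stage $t$ and class $i$, a *stack* of independent tokens with law $p_i$.

Order the classes so that every $A_j$ is a final segment. When $l$ is revealed, choose a class $i$ from its posterior by applying the inverse distribution function to $V_l$. Thus, if the posterior gives $A_j$ mass at least $1-\varepsilon$ and $V_l>\varepsilon$, then $i\in A_j$.

If $l$ is not crowded and $V_l'>\varepsilon$, its token is the next unused entry of the stack $(\Gamma,t,i)$ for its cell and stage. Otherwise use fresh randomness, arranged so that the token has overall conditional law $\mu_i^l(\cdot\mid y_{S\cap B(l)})$. This is possible by (5). Call $l$ *exceptional* if it is crowded or $\min(V_l,V_l')\le\varepsilon$.

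A cell $\Gamma$ is *regular in stage $t$* if both of the following hold.

- **(R1)** For every $\alpha\in[\alpha_t,\alpha_{t+1}]$, the number of its sites revealed before $\alpha$ is within $\varepsilon\alpha|\Gamma|$ of $\alpha|\Gamma|$, and at most $8\varepsilon\alpha|\Gamma|$ of them are exceptional.
- **(R2)** For every $i$ and $m\le2\alpha_{t+1}|\Gamma|$, the count vector of the first $m$ entries of stack $(\Gamma,t,i)$ is within $\varepsilon\alpha_t|\Gamma|$ of $mp_i$.

For $t\le\bar t$ we have

$$
\mathbb P(\Gamma\text{ is not regular in stage }t)\le C\exp(-c\,\varepsilon^{-t}).
\tag{6}
$$

Indeed, a site is exceptional and revealed before $\alpha$ with probability at most $3\varepsilon\alpha$. These events split into $(2R+1)^d$ families, each consisting of independent events. Chernoff bounds at a bounded number of times, together with monotonicity in $\alpha$, give (R1). Hoeffding's maximal inequality gives (R2).

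The regularity of a cell depends only on its own stacks and on variables within distance $R$ of it.

For $\alpha\in[\alpha_t,\alpha_{t+1}]$, say that $\Gamma$ is *$A$-typical in stage $t$ at time $\alpha$* if the count vector of its tokens revealed during $[\alpha_t,\alpha)$ is within $(M+18)\varepsilon\alpha|\Gamma|$ of the set $(\alpha-\alpha_t)|\Gamma|\,H(A)$. We will use the following observation.

**(∗)** If $\Gamma$ is regular in stage $t$, and each of its sites revealed during $[\alpha_t,\alpha)$ gave $A_j$ posterior mass at least $1-\varepsilon$, then $\Gamma$ is $A_j$-typical at time $\alpha$.

To see this, note that all non-exceptional tokens come from stacks of classes in $A_j$. In units of $\varepsilon\alpha|\Gamma|$, the errors in these stacks total at most $M$. The tokens not taken from them number at most $8$. The number of tokens taken from them differs from $(\alpha-\alpha_t)|\Gamma|$ by at most $10$. In particular, a regular cell is always $A_0$-typical.

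### B.2 A large region grows

Fix a site $z$. For $0\le j\le J$, let $\Omega_j(t)$ be the Euclidean ball in the torus with centre $z$ and radius

$$
\big(\varepsilon^{-1}+2d(J-j)+\varepsilon t\big)w.
$$

We need two geometric facts about a site $k\in\Omega_j(t+1)$, for $j\ge1$.

- **(G1)** Every cell meeting $B(k)$ lies in $\Omega_{j-1}(t)$.
- **(G2)** At least $(\tfrac12-O(\varepsilon))W$ sites of $B(k)$ belong to cells contained in $\Omega_j(t)$.

The first follows from the spacing of the radii. The second is immediate if $\|k-z\|_2\le w/(2\varepsilon)$. Otherwise, lift $k-z$ to a shortest vector $v\in\mathbb Z^d$. For $u\in B(0)$,

$$
\|v+u\|_2\le\|v\|_2+\Big\langle u,\frac v{\|v\|_2}\Big\rangle+\frac{\|u\|_2^2}{2\|v\|_2}.
$$

The last term is $O(\varepsilon w)$. So the cell of $k+u$ lies in $\Omega_j(t)$ once the inner product is below a fixed negative multiple of $\varepsilon w$. By central symmetry of the window, this holds for a fraction $\tfrac12-O(\varepsilon)$ of the sites $u$.

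Let $\mathsf T(t)$ be the event that, for every $j$, each cell contained in $\Omega_j(t)$ is $A_j$-typical at the end of stage $t$. Take $t_0$ large enough that $\exp(-g\varepsilon^{-t_0})\le\varepsilon\min_i\pi_i$.

**Lemma 3 (Growth).** Let $t_0\le t<\bar t$. Suppose $\mathsf T(t)$ holds and all cells contained in $\Omega_0(t+1)$ are regular in stage $t+1$. Then $\mathsf T(t+1)$ holds. Moreover, for $j\ge1$, $k\in\Omega_j(t+1)$ and $\alpha\in[\alpha_{t+1},\alpha_{t+2}]$,

$$
\max_{i\in A_j}\log\mu_i(y_{S_\alpha\cap B(k)})
\ge\max_{i\notin A_j}\log\mu_i(y_{S_\alpha\cap B(k)})+g\alpha W.
\tag{7}
$$

*Proof.* We use induction over the reveals in stage $t+1$. Fix $\alpha$, and suppose (7) held at all earlier reveal times of this stage. By the choice of $t_0$, each site of $\Omega_j(t+1)$ revealed at those times gave $A_j$ posterior mass at least $1-\varepsilon$. By (∗), every cell contained in $\Omega_j(t+1)$ is $A_j$-typical at time $\alpha$. This includes $j=0$.

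Let $\Gamma\subset\Omega_j(t)$. Add its counts from stages $t$ and $t+1$, and use $\alpha_t\le\varepsilon\alpha$. The sum is within $O(\varepsilon\alpha|\Gamma|)$ of $\alpha|\Gamma|H(A_j)$. By (R1), only $O(\varepsilon\alpha|\Gamma|)$ of its visible tokens are older, so the same estimate holds for all its visible tokens.

Now take $k\in\Omega_j(t+1)$. By (R1), the cells crossing the boundary of $B(k)$ contain $O(\varepsilon\alpha W)$ visible tokens. Sum the preceding estimate over the cells inside $B(k)$, using (G1), (G2) and $H(A_j)\subset H(A_{j-1})$. The count vector of the window is within $O(\varepsilon\alpha W)$ of $\alpha Wq$ for some $q\in\mathcal Q_j$.

Expand $\log\mu_i(y_{S_\alpha\cap B(k)})$ by the chain rule in reveal order. By (5), the term of an uncrowded site $l$ is $\log p_i(y(l))+O(\varepsilon)$. There are $O(\varepsilon\alpha W)$ crowded sites, and their terms are bounded by (1). Hence

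$$
\log\mu_i(y_{S_\alpha\cap B(k)})=\alpha W\big(s_i(q)+O(\varepsilon)\big).
$$

For small enough $\varepsilon$, (4) gives (7), which completes the induction. Typicality at $\alpha=\alpha_{t+2}$ is $\mathsf T(t+1)$. ∎

### B.3 A growing region appears nearby

Let $t_*$ be the largest $t$ with $\alpha_t\le W^{-1/2}$, so that $t_*\ge c\log w$. Put

$$
r=\min(\varepsilon t_*,\,L/w)/(4d).
$$

**Lemma 4 (Nucleation).** With probability at least $1-Ce^{-cr^d}$, inequality (7) holds with $j=J$ for all $\alpha\in[W^{-1/2},\alpha_{\bar t+1}]$ and all $k$ within Euclidean distance $\varepsilon t_*w/2$ of the origin.

*Proof.* Let $t_1>t_0$ be a constant to be chosen. Call $z$ a *seed* if both of the following hold for the balls centred at $z$:

- In stage $t_0$, each cell contained in $\Omega_0(t_0)$ satisfies (R1), and all its stacks satisfy (R2) with $p_1$ in place of $p_i$.
- For $t_0<t\le t_1$, each cell contained in $\Omega_0(t)$ is regular in stage $t$.

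The first condition implies $\mathsf T(t_0)$ whichever classes the sampler chooses, because $p_1\in H(A_j)$ for every $j$.

Enlarge $t_0$ so that, by (6), all these requirements except those on the stage-$t_0$ stacks hold with probability at least $\tfrac12$, uniformly in $t_1$. The remaining requirements are independent of the others. They concern a bounded number of stack entries and can be satisfied, and each entry takes each value with probability at least $\kappa$. So $z$ is a seed with probability at least some $\sigma>0$ that does not depend on $w$ or $t_1$.

We may assume $r$ exceeds any given constant. The seed event depends only on variables within distance $Ct_1w$ of $z$. We can therefore choose $m\ge c(r/t_1)^d$ points within distance $rw$ of the origin, at least $w$ apart, whose seed events are independent. Except with probability $e^{-\sigma m/8}$, at least $\sigma m/2$ of them are seeds.

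Call a chosen point *spoiled* if, for some $t_1<t\le\bar t$, a cell contained in its ball $\Omega_0(t)$ is not regular in stage $t$. By (6), the probability that any point is spoiled at a stage $t>r$ is at most

$$
\sum_{t>r}Ct^d\exp(-c\varepsilon^{-t})\le Ce^{-r^d}.
$$

The stages $t\le r$ involve at most $Cr^d$ cells. For each of them put

$$
\Xi_\Gamma=\sum_{t_1<t\le r}t^d\,\mathbf 1\{\Gamma\text{ is not regular in stage }t\}.
$$

These stages spoil at most $C\sum_\Gamma\Xi_\Gamma$ points.

Split the cells into $3^d$ families, none containing two adjacent cells. Within a family the $\Xi_\Gamma$ are independent. Considering the last irregular stage of a cell, we find for large $t_1$ that

$$
\mathbb E\,e^{3^d\Xi_\Gamma}\le1+\sum_{t>t_1}C\exp\big(3^dt^{d+1}-c\varepsilon^{-t}\big)\le1+e^{-t_1}.
$$

Hölder's inequality gives $\mathbb E\exp(\sum_\Gamma\Xi_\Gamma)\le\exp(Cr^de^{-t_1})$. So these stages spoil $\sigma m/4$ or more points with probability at most

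$$
\exp\big(Cr^de^{-t_1}-c\sigma(r/t_1)^d\big).
$$

The constants here do not depend on $t_1$, so we can fix $t_1$ large enough to make this exponentially small in $r^d$.

Hence, with probability at least $1-Ce^{-cr^d}$, some seed is unspoiled. Lemma 3 then applies to it at every stage up to $\bar t$. Its centre is within Euclidean distance $\varepsilon t_*w/4$ of the origin, so for $t\ge t_*$ its ball $\Omega_J(t)$ contains the ball in the statement. ∎

### B.4 The last tokens do not undo the takeover

**Lemma 5 (Persistence).** With probability at least $1-Ce^{-cr^d}-Ce^{-cW^{1/3}}$, we have $1-\rho_1(0,\alpha)\le Ce^{-c\alpha W}$ for all $\alpha\ge W^{-1/2}$.

*Proof.* Lemma 4 covers times up to $\bar\alpha=\alpha_{\bar t+1}$. For $i\ne1$, define

$$
E_{k,i}(\alpha)=\log\frac{\mu_1(y_{S_\alpha\cap B(k)})}{\mu_i(y_{S_\alpha\cap B(k)})}.
$$

On the event of Lemma 4, $E_{k,i}(\bar\alpha)\ge g'W$ for $|k|\le cw\log w$, where $g'>0$ is a constant.

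Condition on the reveal times. When a site $l\in B(k)$ is revealed, $E_{k,i}$ changes by at most $\log(1/\kappa)$. If the token were drawn from $\mu_1^l(\cdot\mid y_{S\cap B(k)})$, the mean change would be a KL divergence, hence non-negative. By (1), its actual law differs from this one in total variation by at most

$$
1-\rho_1(l,U_l)+Ce^{-c\,\mathrm{dist}(l,\Lambda\setminus B(k))}+Ce^{-cw}.
$$

The last two terms sum to $o(W)$ over $l\in B(k)$.

Choose an integer $m$ with $2\log(1/\kappa)/m\le g'/4$, and cut $[\bar\alpha,1]$ into $m$ equal intervals. By the Azuma–Hoeffding and Chernoff inequalities, except with probability $Ce^{-cW^{1/3}}$, the following hold for all $|k|\le mw$ and all $i$:

- The martingale part of $E_{k,i}(\alpha)-E_{k,i}(\bar\alpha)$ stays above $-W^{2/3}$.
- Each interval contains at most $2W/m$ reveals in $B(k)$.

We claim that $E_{k,i}\ge g'W/2$ throughout the first $s$ intervals whenever $|k|\le(m-s)w$. Suppose this holds for $s-1$, and let $|k|\le(m-s)w$. Every site of $B(k)$ revealed in the first $s-1$ intervals had $1-\rho_1\le Ce^{-cW}$. The conditional means of those increments therefore sum to at least $-o(W)$. The means in interval $s$ sum to at least $-g'W/4$. So $E_{k,i}\ge\tfrac34g'W-o(W)$, which proves the claim. Take $s=m$ and $k=0$. ∎

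*Proof of Theorem 1.* Since $\mathbb P(U_0<W^{-1/2})=W^{-1/2}$, Lemma 5 gives

$$
\mathbb E[1-\rho_1(0,U_0)]\le Cw^{-c}+Ce^{-c(L/w)^d}.
$$

Apply Lemma 1. ∎

### B.5 The selection rules

*Proof of Corollary 2.* Part (a) is a case of (b). For (b), take $J=1$. The set $\mathcal Q_1$ is the convex hull of the points $(p_1+p_j)/2$. For $i\ne1$,

$$
(s_1-s_i)\Big(\frac{p_1+p_j}2\Big)
=\frac12\Big(\mathrm{KL}(p_1\|p_i)+\mathrm{KL}(p_j\|p_i)-\mathrm{KL}(p_j\|p_1)\Big)>0.
$$

Linearity extends this to $\mathcal Q_1$.

For (c), identify histograms with numbers in $(0,1)$. If $p=u+\delta$ and $q=u-\delta$ with $\delta>0$, then

$$
\mathrm{KL}(p\|q)-\mathrm{KL}(q\|p)=4\big(f(u)-f(1-u)\big),
\qquad f(u)=u\operatorname{artanh}(\delta/u).
$$

The power series of $f$ shows that it is strictly decreasing. So, of two histograms, the one closer to $\tfrac12$ is the better explanation of their midpoint.

Order the classes by histogram. Form the chain by repeatedly deleting all classes at an extreme value $e\ne p_1$. Suppose $e<p_1$, the other case being symmetric, and let $e'$ be the next value. Then $e+e'\le e+p_1<1$, so $e'$ is closer to $\tfrac12$ than $e$.

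Every $q\in\mathcal Q_j$ satisfies $q\ge(e+e')/2$, and is therefore better explained by $e'$ than by $e$. Also $q\in H(A_{j-1})$, and $\mathrm{KL}(q\|p)$ increases strictly as $p$ moves away from $q$. So no previously deleted class is a best explanation either. ∎

## C A continuum of classes

The idea is that the denoiser nearly repeats the histogram of its window. Local histograms are therefore averaged about $\log w$ times.

*Proof of Theorem 3.* Let $F(k,\alpha)$ be the posterior mean of $p$ given the visible tokens of $B(k)$. When $k$ is masked, this is the prediction of the denoiser. Let $u(k,\alpha)$ be the count vector of these tokens divided by $n=\alpha W$.

**The posterior mean.** We use a simple form of the uniform consistency in [18]. Suppose $m\ge2$ tokens are visible, with histogram $q$. The posterior is proportional to the prior times $e^{-m\mathrm{KL}(q\|p)}$.

The histograms $p=(1-1/m)q+q'/m$, with $q'$ in the simplex, have prior mass at least $cm^{1-K}$ and satisfy $m\,\mathrm{KL}(q\|p)\le2$. By Pinsker's inequality, the posterior mass of $\{|p-q|>m^{-1/3}\}$ is at most $Cm^Ke^{-m^{1/3}/2}$. Thus $|F-q|\le Cm^{-1/3}$. Since $m$ is binomial with mean $n$,

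$$
\mathbb E|F(k,\alpha)-u(k,\alpha)|\le Cn^{-1/3}\qquad(n\ge1).
\tag{8}
$$

A masked site is revealed at rate $1/(1-\alpha)$. So, for $\alpha\ge\alpha_0$,

$$
\alpha u(k,\alpha)=\alpha_0u(k,\alpha_0)
+\int_{\alpha_0}^\alpha\frac1W\sum_{l\in B(k)}\frac{\mathbf 1\{U_l\ge\alpha'\}}{1-\alpha'}F(l,\alpha')\,d\alpha'
+Z_k(\alpha),
\tag{9}
$$

where $Z_k$ is a martingale with $\mathbb E|Z_k(\alpha)|\le C\alpha n^{-1/2}$.

**Averaging.** Fix $n_0\ge1$, and put $\alpha_0=n_0/W$ and $\alpha_*=W^{-1/2}$. Let $\mathcal A$ be the operator that averages over a window. For $\alpha\le\alpha_*$, equations (8) and (9) give

$$
\alpha u(\alpha)=\alpha_0u(\alpha_0)+\int_{\alpha_0}^\alpha\mathcal Au\,d\alpha'+\alpha\,\xi(\alpha),
\qquad \mathbb E|\xi(k,\alpha)|\le C(n^{-1/3}+\alpha).
$$

Thus $v=u-\xi$ solves $dv/d\log\alpha=(\mathcal A-1)v+\mathcal A\xi$. The operators $P_t=e^{t(\mathcal A-1)}$ are averages, so Duhamel's formula yields

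$$
\mathbb E\big|u(0,\alpha_*)-(P_tu(\cdot,\alpha_0))(0)\big|\le C(n_0^{-1/3}+\alpha_*),
\qquad t=\log(\alpha_*/\alpha_0).
\tag{10}
$$

Realize the sampler with independent randomness at each site. If there is no trail of length $m$ from $(k,\alpha_0)$, then $u(k,\alpha_0)$ is determined by the randomness within distance $mw/2$ of $k$. The absence of such a trail is determined by the same randomness. The fourth moment of $u(k,\alpha_0)$ is bounded. By Lemma 2, the covariance between values of $u(\cdot,\alpha_0)$ more than $mw$ apart therefore tends to zero as $m\to\infty$, uniformly in $w$ and $L$.

The kernel of $P_t$ is the law of a random walk with a Poisson$(t)$ number of steps, each uniform in $B(0)$. After $s\ge2$ steps, Fourier inversion bounds the probability that its first coordinate takes any given value by $1/L+C/(w\sqrt s)$. Since $t\to\infty$ and $L/w\to\infty$, the kernel gives vanishing mass to every cube of side $3mw$, for fixed $m$.

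It follows that $(P_tu(\cdot,\alpha_0))(0)$ has vanishing variance. Put $\bar p=\mathbb Eu(0,\alpha_*)$, which is a probability vector, and $D(\alpha)=\mathbb E|u(0,\alpha)-\bar p|$. Letting $w\to\infty$ and then $n_0\to\infty$ in (10) gives $D(\alpha_*)\to0$.

**Later times.** Fix $\eta>0$. Apply (9) starting from $\alpha_*$, and use (8) and the binomial law of the number of masked sites. For $\alpha_*\le\alpha\le1-\eta$,

$$
\alpha D(\alpha)\le Y(\alpha)+C_\eta\alpha n^{-1/3},
\qquad
Y(\alpha):=\alpha_*D(\alpha_*)+\int_{\alpha_*}^\alpha\frac{D(\alpha')}{1-\alpha'}\,d\alpha'.
$$

Hence the derivative of $(1-\alpha)Y/\alpha$ is at most $C_\eta n^{-1/3}/\alpha$. Integrating gives $D(\alpha)\le C_\eta(D(\alpha_*)+W^{-1/6})$, which tends to zero.

Finally, couple each revealed token maximally with a fresh token of law $\bar p$. By (8), the expected fraction of disagreements is at most $\eta+o(1)$. Let $\eta\to0$. ∎

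## D The threshold for a rare class

*Proof of Theorem 4(a).* A window containing $\star$ has $\rho_1=1$. We show that $\star$ appears early and spreads quickly.

Choose $\eta\to0$ so slowly that $\pi\min(\eta W,L/w)^d\to\infty$. In particular $\eta W\to\infty$. Within distance $\eta Ww$ of the origin, place $c\min(\eta W,L/w)^d$ cubes of side $\lfloor w/4\rfloor$, at least $3w$ apart.

For each cube, consider the event that exactly one of its sites has $U<1/W$, and no other site within distance $w$ of the cube does. These events are independent and have probability at least $c$. Such a site sees an empty window. Given the reveal times, the tokens at these sites are therefore independent, and each equals $\star$ with probability at least $\pi\kappa$. So with probability $1-o(1)$ some cube contains $\star$ at time $1/W$.

Join this cube to the origin by a path of at most $C\eta W$ adjacent cubes of the same size. Each site of a cube has the whole preceding cube in its window. With probability $1-o(1)$, all cubes of this size within distance $CWw$ of the origin are at least half masked until time $\tfrac14$.

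Divide time into intervals of length $1/W$. Suppose a cube on the path contains $\star$ at the start of an interval, and the next cube is at least half masked. With conditional probability at least $c$, a site of the next cube is revealed during the interval. Its token is then $\star$ with probability at least $\kappa$.

Thus, with probability $1-o(1)$, the token $\star$ traverses the path within $\sqrt\eta\,W$ intervals. From then on $\rho_1(0,\alpha)=1$. So $\mathbb E[1-\rho_1(0,U_0)]\to0$, and Lemma 1 applies. ∎

*Proof of Theorem 4(b).* As in Lemma 1, couple the sample $y$ with an exact sequential sample $x$ of $\mu_0$. Call $k$ a *source* if the two windows at $k$ agree just before $U_k$, but $y(k)\ne x(k)$.

Given the reveal times, suppose $m$ sites of $B(k)$ are visible at $U_k$. Evaluate $\rho_1$ on the window of $x$. Summing over words $v$ without $\star$ on these sites,

$$
\mathbb E\rho_1\le\sum_v\mu_0(v)\,\frac{\pi\mu_1(v)}{(1-\pi)\mu_0(v)}\le2\pi(1-\kappa)^m.
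$$

Since $m$ is uniform on $\{0,\dots,W-1\}$ and $\mu_0$ is mixing,

$$
\mathbb P(k\text{ is a source})\le\frac{2\pi}{\kappa W}+Ce^{-cw}.
$$

A disagreement that is not a source has an earlier disagreement in its window. So a disagreement at the origin gives a trail from $(0,1)$ that ends at a source. By Lemma 2, except with probability $(e/3)^{3W}$, all such trails are shorter than $3W$. They then stay in a fixed set of at most $\min(3Ww+1,L)^d\le CW\mathcal N$ sites. A union bound gives

$$
\mathbb P(y(0)\ne x(0))\le C\pi\mathcal N+o(1).\qquad∎
$$

## E Uniform diffusion keeps rare classes rare

We may assume $\pi$ is small. Fix $\eta>0$ and work on $\alpha\le1-\eta$, allowing constants to depend on $\eta$. If $p_0$ has full support, take $\eta=0$. Put $n=\alpha^2W$ and $\lambda=\tfrac12\log(1/\pi)$.

### E.1 The log posterior odds

Let $h=\log(p_1^\alpha/p_0^\alpha)$ and $\Delta=h(b)-h(a)$. Direct computation from (3) gives

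$$
r_1=r_0e^\Delta,
\qquad
\partial_\alpha h(a)=-\sum_br_0(a,b)(e^\Delta-1).
$$

So the drift of $h(y(l))$ is $\rho_1v_1-\rho_0v_0$, where, with $a=y(l)$,

$$
v_0=\sum_br_0(a,b)(e^\Delta-1-\Delta),
\qquad
v_1=\sum_br_0(a,b)(\Delta e^\Delta-e^\Delta+1).
$$

The rates are of order $1/\alpha$. Since $p_0\ne p_1$, the quantity $\max_b|\Delta|$ is of order $\alpha$. Hence $c\alpha\le v_0,v_1\le C\alpha$.

The log odds $X_k=\log(\rho_1(k)/\rho_0(k))$ therefore satisfy

$$
X_k(\alpha)=-2\lambda+O(1)+\sum_{l\in B(k)}\int_{1/W}^\alpha(\rho_1v_1-\rho_0v_0)(l,\alpha')\,d\alpha'+Z_k(\alpha).
\tag{11}
$$

The martingale $Z_k$ has bounded jumps, and its predictable variation grows at rate at most $C\alpha W$. Thus

$$
\exp(\theta Z_k-C\theta^2n)\quad\text{is a supermartingale for }0\le\theta\le1.
\tag{12}
$$

### E.2 Polynomially rare classes

*Proof of Theorem 5(a).* Fix a small $\varepsilon>0$. Call $k$ *noisy* if $Z_k\ge\varepsilon n+\lambda$ at some time. By (12), this has probability at most $\pi^c$.

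Put $\alpha_s=(1+\varepsilon)^s/W$, and let $\bar s=O(\log w)$ be the first $s$ with $\alpha_s\ge1$. The windows centred within distance $\bar sw$ of the origin can be covered by $C\bar s^{\,d}$ cubes of side $2w$, each window lying in one cube. By Markov's inequality, except with probability $C\bar s^{\,d}\pi^c$, each of these windows has at most $\varepsilon W$ noisy sites.

We claim that, up to time $\alpha_s$, each site with $|k|\le(\bar s-s)w$ that is not noisy has $X_k\le-\lambda+O(1)$, and hence $\rho_1\le C\sqrt\pi$. This holds for $s=0$.

To pass to $s+1$, let $|k|\le(\bar s-s-1)w$, and bound the integrand in (11) by $(C\rho_1-c)\alpha'$. The noisy sites of $B(k)$ and the times after $\alpha_s$ contribute at most $C\varepsilon n$ to the term in $\rho_1$. By induction, the rest contributes at most $C\sqrt\pi\,n$. These constants do not depend on $\varepsilon$ or $s$. So

$$
X_k\le-\lambda+O(1)+\big(C\varepsilon+C\sqrt\pi-c\big)n,
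$$

which proves the claim for small $\varepsilon$. It follows that

$$
\sup_{\alpha\le1-\eta}\mathbb E\rho_1(0,\alpha)\le C\bar s^{\,d}\pi^c\to0.
\tag{13}
$$

Now run independent chains with rates $r_0$, one per site, from the same initial tokens. They reverse the forward process of class 0 exactly, apart from an initial error $O(1/W)$ per site. Couple each chain to the corresponding token of the sampler so that they jump together as far as their rates allow. While they agree, they separate at rate at most $\rho_1\sum_br_0|e^\Delta-1|\le C\rho_1$.

By (13), they agree at time $1-\eta$ with probability $1-o(1)$. At that time the chain lies in the support of $p_0$ with probability $1-O(\eta)-o(1)$. From such tokens, all later jump rates are bounded uniformly in $\eta$. Hence $\limsup\bar d(\nu^{\rm u},\mu_0)=O(\eta)$. Let $\eta\to0$. ∎

### E.3 Classes of fixed frequency

The preceding proof gives up one window at each of $O(\log w)$ steps. For sequences, the symmetry of the drift lets us give up only a bounded number in total.

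*Proof of Theorem 5(b).* For $K=2$, both $v_0$ and $v_1$ equal $2\beta\alpha(1+O(\alpha))$, for one constant $\beta>0$ and either token. So the drift of $X_k$ per unit of $n$ is

$$
\frac\beta W\sum_{l\in B(k)}\big(2\rho_1(l)-1\big)+O(\alpha).
\tag{14}
$$

Let $n_m=2^mc_1\lambda$, for a small constant $c_1$. *Level $m$* consists of the times with $n_{m-1}<n\le n_m$, and level 0 of those with $n\le n_0$. Put

$$
a_m=\sqrt{n_m/W},\qquad
\varepsilon_m=\varepsilon2^{-m/4},\qquad
\delta_m=C_1(\varepsilon_m+a_m),
$$

with $C_1$ chosen below. Take $\varepsilon\le1/(4C_1)$, and consider only levels with $a_m\le1/(4C_1)$. Then $\delta_m\le\tfrac12$ and $\sum_m\delta_m\le C$.

For a large constant $R$, let $I_m$ be the interval about the origin of radius $(R-\delta_1-\dots-\delta_m)w$.

Call $k$ *$m$-noisy* if $Z_k\ge\varepsilon_mn_m$ at some time with $n\le n_m$. By (12), this has probability at most $\exp(-c\lambda2^{m/2})$. By Markov's inequality, except with probability $C\pi^c$, the following holds for every $m$: the interval $I_0$ has at most $\varepsilon_mw$ sites that are $m$-noisy, and the origin is not one of them.

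We claim that during level $m$, every site of $I_m$ that is not $m$-noisy satisfies

$$
X_k\le-\lambda-\varepsilon_mn_m.
\tag{15}
$$

For small $\pi$, this implies $\rho_1\le\min(\sqrt\pi,\varepsilon_m)$. At level 0, the claim follows from (11) when $c_1$ is small.

Consider a first violation, at a site $k\in I_m$ with $m\ge1$. At least half of $B(k)$ lies in $I_m$, and at least $(\tfrac12+\delta_m)w-1$ of its sites lie in each earlier interval. By (14), the accumulated drift is at most

$$
-2\beta\delta_mn_{m-1}+C\sum_{m'\le m}(\varepsilon_{m'}+a_{m'})n_{m'}+O(1)
\le\big(C'-\beta C_1\big)(\varepsilon_m+a_m)n_m+O(1).
$$

Here $C'$ does not depend on $C_1$ or $\varepsilon$. Choose $C_1=(C'+2)/\beta$. Then (11) gives $X_k\le-2\lambda+O(1)-\varepsilon_mn_m$. This is strictly stronger than (15) for small $\pi$, so no violation occurs.

The last level considered ends at a time $\alpha\ge c$. Until then, every window inside the last interval has $\rho_1\le\sqrt\pi$ at all but $\varepsilon W$ of its sites, at each time. From that point the induction of E.2 reaches $\alpha=1$ in a bounded number of steps. Choose $R$ large enough to allow for them.

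We obtain $\sup_\alpha\mathbb E\rho_1(0,\alpha)\le C\pi^c$. The coupling of E.2, with $\eta=0$, completes the proof. ∎
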